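# Connected but Not Separated: Exponential Lower Bounds and Permanent Traps for Scalar Contrastive Learning on Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Calder and Lee give conditions under which small contrastive features become linearly separable once the neural kernel aligns with the class contrast. They hypothesize that training reaches this state by itself. We prove limits on how far this mechanism extends, for scalar features and the population loss. The data are two rings, augmented by rotations through at most a sufficiently small angle $\theta$, so each class has spectral gap of order $\theta^2$. We show that the loss has a wide plateau on which it cannot decrease by more than $e^{-c/\theta}$. There one class is nested inside the other, and every threshold classifier has error at least $1/3$. From an open set of initial features, every kernel, fixed or evolving, must accumulate alignment at least $\tau e^{c/\theta}$ before the classes separate, where $\tau$ is the temperature. Perturbing the sampling density by $e^{-c/\theta}$ turns the plateau into a permanent trap for every architecture. Finally, we draw the rings as a particular square and hexagon and use a perturbation of order $\theta$. Smooth networks of any width and depth with a linear skip connection then enter the trap from small random initialization, with probability tending to one.

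## 1 Introduction

Contrastive methods such as SimCLR [2] learn features by attracting two augmented views of one sample and repelling views of different samples. A standard explanation of their success uses the *augmentation graph*, which joins views that can come from a common sample. If classes are well connected internally and weakly connected to each other, then global minimizers of suitable contrastive losses separate them [3].

Calder and Lee [1] study the corresponding question for training. Their central quantity is the alignment $\delta(t)=\langle v,K_tv\rangle$ between the evolving neural kernel $K_t$ and the class contrast $v$. While the features are small, and given enough initial signal, the distance between the class means grows at the exponential rate $2\delta/\tau$ [1, Theorems 2 and 3]. They also train scalar features on concentric rings with rotations of limited angle [1, Section 5.2]. Separation is delayed in that experiment, and they attribute its eventual arrival to the connectivity of each ring. This raises the question:

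> *If every class is connected by augmentations, does a polynomial amount of spectral alignment force the classes apart?*

We show that it does not, already for two rings. Suppose that the features of one ring form an interval inside the features of the other. The outer ring then overhangs on both sides. To separate the classes, training must move mass from one overhang to the other. We prove that this transfer gains almost nothing.

> **Contribution.** For scalar features, the population loss, and all sufficiently small $\theta$:
>
> - On uniform rings, a nested embedding minimizes the loss up to $e^{-c/\theta}$ in a ball whose radius is comparable to its own norm (Theorem 1). From an open set of nearby features, separation requires $\int\delta(t)\,dt\ge\tau e^{c/\theta}$ (Theorem 2).
> - After an exponentially small change of density, no continuous descent path from an open set of features ever separates the classes (Theorem 3).
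> - On two explicit polygons, with a change of density of order $\theta$, smooth networks with a linear skip connection reach that set from small random initialization (Theorem 4). This can happen with linearly separable inputs and nearly maximal initial alignment.

These results concern features that have left the small-amplitude window of [1], so they do not contradict its separation theorems. They show that those theorems have no global version based on connectivity and alignment alone.

Several other failures of contrastive learning are known. Saunshi et al. [4] find uninformative global minimizers when augmentations do not overlap. Xue et al. [5] study feature suppression caused by simplicity bias and limited dimension, and Tian [6] studies local optima of specific nonlinear networks. Yan et al. [7] obtain exponentially long local searches for contrastive objectives through worst-case reductions. In our example the components of the graph are exactly the classes, and the obstruction holds for unrestricted scalar functions. For the related SNE and t-SNE energies, Haridas and Murray [8] construct critical points by symmetry, and Calder et al. [9] derive leading-order continuum limits. We need an estimate that is accurate beyond every power of $\theta$. To our knowledge, no such estimate was known for a contrastive loss.

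The passage from a sharp energy bound to slow motion is due to Bronsard and Kohn [10], and to Grant [11] at exponential precision. Related metastability appears in self-attention [12]. We also use rearrangement on the circle [13] and an exponential weight in the manner of Agmon [15].

**Outline:** Section 2 describes the model, Section 3 constructs the plateau, and Section 4 treats training. Technical proofs are in the appendix.

## 2 Contrastive learning on two rings

The classes are two disjoint simple closed curves, called *rings*, each parametrized by an angle $\phi\in\mathbb R/2\pi\mathbb Z$. Concentric circles are the main example. The classes are equally likely. The angle is uniform on ring 1 and has density $(1+\zeta\cos2\phi)/2\pi$ on ring 2, where $0\le\zeta\le1/2$. An augmentation adds to $\phi$ a uniform variable in $[-\theta,\theta]$.

Let $x,x^+$ be independent views of one sample, and let $x^-$ be a view of an independent sample. For scalar $f$, the population loss of [1, Section 4.7] is

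$$
L_\zeta(f)=\frac1{2\tau}\mathbb E\,(f(x)-f(x^+))^2+\mathbb E_x\log\mathbb E_{x^-}e^{-(f(x)-f(x^-))^2/2\tau}.\tag{1}
$$

For $\zeta=0$, the positive-pair graph of each ring has spectral gap $\lambda_2=1-(\sin\theta/\theta)^2\sim\theta^2/3$. A nonzero $\zeta$ changes the gap by a bounded factor.

Let $\mathcal H$ be the $L^2$ space of the uniform probability measure on the two rings, with norm $\|\cdot\|$. Let $v$ equal $1$ on ring 1 and $-1$ on ring 2, and let $P_{\rm class}$ replace a function by its class means. Following [1], but allowing either orientation, set

$$
\alpha(f)=\langle f,v\rangle,\qquad \Phi(f)=|\alpha(f)|-\|f-P_{\rm class}f\|.
$$

Weak linear separation means $\Phi>0$. We write $\operatorname{err}(f)$ for the least error of a threshold rule applied to $f$, also under the uniform measure.

**Definition 1.** A *training path* is a continuous curve $f_t$ in $\mathcal H$ along which $L_\zeta$ is nonincreasing. It has *alignment* $\delta(t)\ge0$ if $\alpha(f_t)$ and $L_\zeta(f_t)$ are locally absolutely continuous and

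$$
\Big(\frac d{dt}\alpha(f_t)\Big)^2\le-\delta(t)\,\frac d{dt}L_\zeta(f_t).\tag{2}
$$

Gradient flow on the parameters of a smooth model gives $\dot f_t=-K_t\nabla L_\zeta(f_t)$ with $K_t\succeq0$. By Cauchy–Schwarz, (2) then holds with $\delta(t)=\langle v,K_tv\rangle$, the alignment used in [1].

We now rescale. Put $N=\pi/\theta$, $s=\phi/\theta\in\mathbb T=\mathbb R/2N\mathbb Z$, and $z=(z_1,z_2)=f/\sqrt\tau$. We write $L_\zeta(z)$ for the loss of $f=\sqrt\tau z$. Let $k$ be the standard Gaussian density, and set

$$
w(r)=\tfrac14(2-|r|)_+,\qquad \rho=(z_1)_\#ds+(z_2)_\#ds,\qquad U=k*\rho .
$$

Here $w$ is a probability density of variance $2/3$, and $\rho$ has mass $4N$. Then $L_0=E/4N+\log(\sqrt{2\pi}/4N)$, where

$$
\begin{gathered}
E(z)=D(z_1)+D(z_2)+F(\rho),\\
D(u)=\frac12\iint w(s-s')(u(s)-u(s'))^2\,ds\,ds',\qquad F(\rho)=\int\log U\,d\rho .
\end{gathered}\tag{3}
$$

We write $D_I$ for the integral restricted to $I\times I$. Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $\theta$ is below a sufficiently small absolute constant.

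## 3 The landscape of nested embeddings

### 3.1 Nested profiles

The function $\log((1+\mu)^2/\mu)-1/\mu+1$ is increasing on $(0,1)$ and has a zero $\mu\in(0.38,0.39)$. Set

$$
\nu=\frac{1-\mu}2,\qquad d=\nu-0.3\in(0.005,0.01),\qquad p_0=\sqrt{3/2},\qquad p_1=p_0\sqrt\mu,\qquad p_2=\frac{p_0}{\sqrt\mu}.
$$

The numbers $\sigma_0=2/p_0$ and $\sigma_1=2/p_1+2/p_2$ satisfy

$$
\sigma_0=\tfrac43p_0,\qquad \sigma_1=\tfrac43(p_1+p_2),\qquad \log\frac{\sigma_1}{\sigma_0}=\frac{p_2^2-p_0^2}3=\frac{1/\mu-1}2 .\tag{4}
$$

For $|\beta|\le d$, the *profile* $P^\beta$ is the pair of even continuous functions defined on $[0,N]$ as follows.

- $P_1^\beta$ rises from $-p_1N/2$ to $p_1N/2$ with slope $p_1$.
- $P_2^\beta$ crosses the same range with slope $p_2$ on $[(\nu+\beta)N,(1-\nu+\beta)N]$. It has slope $p_0$ on the two remaining intervals, the *overhangs*.

The measure $\rho$ of a profile has density $\sigma_1$ on the range of ring 1 and $\sigma_0$ on the rest of its support. Corners and jumps of the density contribute $O(1)$ to (3). Direct integration therefore gives

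$$
E(P^\beta)=e_*N+O(1),\qquad \alpha(P^\beta)=A\beta N,\tag{5}
$$

where $e_*=2+4\log\sigma_0+1/\mu-\mu$ and $A=p_1/2+p_0\nu<0.8$. Thus $\beta$ moves the class means without changing the energy at leading order.

For any $z$, let $z_i^*(s)=Q_i(|s|)$ be the function with the same distribution as $z_i$ and with $Q_i$ nondecreasing on $[0,N]$. The rearrangement inequality on the circle [13] states that $\iint w(s-s')u(s)u(s')$ does not decrease when $u$ is replaced by $u^*$, provided $w$ is a bounded nonincreasing function of distance. Hence $D(z_i^*)\le D(z_i)$. The map $z\mapsto z^*$ is a contraction of $\mathcal H$ and preserves $F$, $\alpha$, $\Phi$ and $\operatorname{err}$.

**Definition 2.** Using one-sided limits, put $a_-=Q_1(2+)$ and $a_+=Q_1((N-2)-)$. The set $\mathcal N$ of *nested embeddings* consists of those $z$ with $Q_2\le a_-$ on $(0,0.3N)$ and $Q_2\ge a_+$ on $(0.7N,N)$.

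Every profile lies in $\mathcal N$. The next two propositions are proved in the appendix.

**Proposition 1 (Energy of Nested Embeddings).** *Every $z\in\mathcal N$ satisfies $E(z)\ge e_*N-C$. If also $E(z)\le e_*N+R$ with $R\ge1$, then for some $|\beta|\le d$, called an offset of $z$, and some constant $\ell$,*
$$\|z^*-P^\beta-\ell\|\le C\sqrt{RN}.$$

**Proposition 2 (Exponentially Straight Overhangs).** *The energy $E$ has a minimizer $\bar z=\bar z^*$ on $\mathcal N$ with $\|\bar z-P^\beta\|_\infty\le C\sqrt N$ for some $|\beta|\le d$. There are intervals $W_-\subset[0.1N,0.2N]$ and $W_+\subset[0.8N,0.9N]$, of length $cN$, on each of which $\bar z_2(s)-p_0s$ has oscillation at most $e^{-cN}$.*

### 3.2 The plateau

For constants $c_0,r_0>0$, define the open set

$$
\mathcal U=\{z:\ \|z^*-P^\beta-\ell\|<r_0N\ \text{ for some }|\beta|\le d-c_0,\ \ell\in\mathbb R\}.\tag{6}
$$

**Theorem 1 (An Exponentially Flat Plateau).** *There are absolute constants $c_0,r_0,c_1>0$ with the following property. For all sufficiently small $\theta$, there is $z^\sharp$ with $\|z^\sharp-P^{\beta^\sharp}\|_\infty\le C\sqrt N$ and $|\beta^\sharp|\le d-3c_0$, such that every $z\in\overline{\mathcal U}$ satisfies*

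1. $\operatorname{err}(z)\ge1/3$ *and* $\Phi(z)<0$;
2. $L_0(z)\ge L_0(z^\sharp)-e^{-c_1/\theta}$;
3. $L_0(z)\ge\inf_{\mathcal H}L_0+1/2$.

The set $\mathcal U$ contains the ball of radius $r_0N/2$ about $z^\sharp$, and $\|z^\sharp\|\le CN$. The plateau therefore extends a fixed fraction of the size of the features in every direction.

*Proof.* **Step 1: moving mass between the overhangs.** Take $\bar z$ from Proposition 2. The symmetry $z(s)\mapsto-z(N-s)$ reverses $\beta$, so we may assume $\beta\le0$. On each $W_\pm$, replace the quantile function of $\bar z_2$ by an affine function of slope $p_0$ within $e^{-cN}$ of it. Call the result $Q$. By the first variation bound (A6), this changes $E$ by at most $CN^2e^{-cN}$.

Let $m_\pm$ be the midpoints of $W_\pm$. Put $n=3c_0N$, with $c_0$ so small that $n\le|W_\pm|/4$ and $6c_0\le d$. Keep ring 1 unchanged, and define the even function

$$
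z_2^\sharp(s)=\begin{cases}Q(s-n),&m_-+n\le s\le m_++n,\\ Q(s)-p_0n,&\text{elsewhere on }[0,N].\end{cases}
$$

This inserts a straight piece of length $n$ in $W_-$ and deletes an identical piece from $W_+$. Each cut has a straight stretch of length at least $|W_\pm|/4$ on both sides, so $D$ is unchanged.

If $k$ is truncated at distance $|W_\pm|/8$, then $F$ is unchanged too. Indeed, each retained point sees a translate of its old neighborhood, while inserted and deleted points see the constant density $\sigma_0$. For the truncated kernel, $U\ge k(1)\rho(J)$ on each unit interval $J$, so $\int d\rho/U\le CN$. Truncation therefore changes $F$ by at most $e^{-cN^2}$. We conclude that

$$
E(z^\sharp)\le\min_{\mathcal N}E+e^{-cN}.\tag{7}
$$

Moreover, $z^\sharp$ is uniformly within $C\sqrt N$ of $P^{\beta^\sharp}$, where $\beta^\sharp=\beta+3c_0$ satisfies $|\beta^\sharp|\le d-3c_0$.

**Step 2: low energy forces nesting.** We claim that, for small $r_0$,

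$$
z\in\overline{\mathcal U},\quad E(z)\le(e_*+1)N\quad\Longrightarrow\quad z\in\mathcal N.\tag{8}
$$

Write $\log_\pm$ for the positive and negative parts of the logarithm. By (A2) with $R=N$,

$$
\int\log_-U\,d\rho\le CN\qquad\text{on }\overline{\mathcal U}.\tag{9}
$$

The hypothesis of (8) thus gives $D(z_i^*)\le CN$. By Lemma 2, $|Q_i(s)-Q_i(s')|\le C\sqrt{N(1+|s-s'|)}$ on $[1,N-1]$.

Choose $\beta,\ell$ as in (6), allowing equality. Suppose $|Q_i-P_i^\beta-\ell|\ge hN$ at a point of $[1,N-1]$, for a fixed $h\in(0,1)$. Then it is at least $hN/2$ on an interval of length $ch^2N$, which forces $h^4\le Cr_0^2$. Hence $|Q_i-P_i^\beta-\ell|\le C\sqrt{r_0}\,N$ on $[1,N-1]$. Since $P^\beta$ satisfies the inequalities of Definition 2 with margin $p_0c_0N$, the claim follows.

**Step 3: conclusion.** Part 2 follows from (5), (7) and (8).

For part 3, give both rings slope $p_0$ on $[0,N]$ and place their ranges far apart. The energy is then $(2+4\log\sigma_0)N+O(1)$. On $\overline{\mathcal U}$ we have $E\ge e_*N-C$, and $(1/\mu-\mu)/4>0.54$.

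For part 1, the two class distribution functions of $P^\beta$ differ by at most $\nu+d<0.32$. Thus $\operatorname{err}(P^\beta)\ge0.34$. These distribution functions are $C/N$-Lipschitz, so by Chebyshev's inequality a perturbation of norm $r_0N$ changes them by at most $Cr_0^{2/3}$. Also $\Phi(P^\beta)\le0.008N-p_1N/\sqrt{24}<-0.1N$, and $\Phi$ is 2-Lipschitz. Decreasing $r_0$ completes the proof. ∎

## 4 Optimization of neural networks

### 4.1 A lower bound on accumulated alignment

In the small-amplitude window of [1], the accumulated alignment needed for separation is $\tau$ times a logarithm. On the plateau it is exponential in $\lambda_2^{-1/2}$. Write $f^\sharp=\sqrt\tau z^\sharp$.

**Theorem 2 (Exponentially Slow Separation).** *There is $c>0$ such that the following holds for $\zeta=0$, all sufficiently small $\theta$, and $0\le\Delta\le c$. Let $f_t$ be a training path with alignment $\delta(t)$, and suppose*

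$$
\|f_0-f^\sharp\|\le c\sqrt\tau/\theta,\qquad L_0(f_0)\le L_0(f^\sharp)+\Delta .
$$

*If $\Phi(f_T)\ge0$ or $\operatorname{err}(f_T)<1/3$, then*

$$
\int_0^T\delta(t)\,dt\ \ge\ \frac{c\,\tau}{\theta^2\,(\Delta+e^{-c/\theta})}.
$$

*Proof.* The rescaled path starts in $\mathcal U$. By Theorem 1 it reaches a point $z\in\partial\mathcal U$ at some time $T'\le T$. There $E(z)\le e_*N+4N\Delta+C$, so $z\in\mathcal N$ by (8).

By Proposition 1, $z^*$ is within $CN\sqrt{\Delta+1/N}$ of some $P^\beta+\ell$. For small $c$ this distance is below $r_0N$. Since $z\notin\mathcal U$, we must have $|\beta|>d-c_0$. On the other hand $|\beta^\sharp|\le d-3c_0$. For small $c$, (5) now gives

$$
|\alpha(f_{T'})-\alpha(f_0)|\ge Ac_0N\sqrt\tau .
$$

By (2), Cauchy–Schwarz and Theorem 1,

$$
A^2c_0^2N^2\tau\le\big(L_0(f_0)-L_0(f_{T'})\big)\int_0^{T'}\delta\,dt\le(\Delta+e^{-c_1/\theta})\int_0^T\delta\,dt.\qquad∎
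$$

**Remark 1.** The loss is continuous on $\mathcal H$ (Section A.1). For $\Delta=e^{-c/\theta}$, the admissible initial features therefore contain a nonempty open set, which every universal family of networks meets. The bound covers $K_t=I$ and $K_t=v\otimes v$, whose alignment equals their operator norm.

### 4.2 A permanent trap

Ring 2 pays more energy per unit mass on the two arcs that cross ring 1. When $\zeta>0$, these arcs prefer the two minima of the sampling density. On a plateau this flat, a very weak preference holds them in place.

Define $E_\zeta$ by $L_\zeta=E_\zeta/4N+\log(\sqrt{2\pi}/4N)$. Put $\chi(s)=\cos(2\pi s/N)$ and $G=k*(\rho/U)$. Let $V(s)$ be the variance of $z_2$ on $[s-1,s+1]$, so that $\int V=D(z_2)$.

The views on ring 2 have density $1+\zeta\varsigma\chi$, where $\varsigma=\sin(2\theta)/2\theta$. Thus $\rho$ is replaced by $\rho+\zeta\varsigma\rho_\chi$, where $\rho_\chi=(z_2)_\#(\chi\,ds)$. Since $|\rho_\chi|\le\rho$ and $|k*\rho_\chi|\le U$, expanding the logarithm gives, uniformly in $z$,

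$$
E_\zeta(z)=E(z)+\zeta X(z)+O(\zeta^2N),\qquad X(z)=\int_{\mathbb T}\chi\,\big[V+\varsigma(\log U+G)(z_2)\big]\,ds.\tag{10}
$$

The next proposition is proved in the appendix.

**Proposition 3 (The Pinning Potential).** *Let $N\to\infty$ along a sequence of $z\in\mathcal N$ with $E(z)\le e_*N+o(N)$, whose offsets converge to $\beta$. Put $B=\frac2\pi(1/\mu-1)\sin\pi\mu>0$. Then $\liminf X(z)/N\ge-B\cos2\pi\beta$. If $\|z-P^\beta\|=o(N)$, then $X(z)/N\to-B\cos2\pi\beta$.*

Define the open set

$$
\mathcal T_\zeta=\Big\{z\in\mathcal U:\ L_\zeta(z)<\inf_{\partial\mathcal U}L_\zeta\Big\}.
$$

**Theorem 3 (Permanent Failure of Separation).** *There are $c,C>0$ such that, for all sufficiently small $\theta$ and all $\zeta\in[e^{-c/\theta},c]$,*

$$
\inf_{\partial\mathcal U}L_\zeta\ \ge\ L_\zeta(z^\sharp)+c\zeta .
$$

*If $\zeta\ge C\theta$, the same holds with $P^0$ in place of $z^\sharp$. In particular $\mathcal T_\zeta$ is nonempty. A training path whose rescaled features meet $\mathcal T_\zeta$ has $\operatorname{err}\ge1/3$ and $\Phi<0$ at all later times.*

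*Proof.* Suppose the inequality fails for every choice of constants. Then there are sequences $N\to\infty$, $\zeta\to0$ and $z\in\partial\mathcal U$ with

$$
e^{-c_1/\theta}=o(\zeta),\qquad E_\zeta(z)\le E_\zeta(z^\sharp)+o(\zeta N).
$$

By (9) and (A1), $|X|\le C(|E|+N)$ on $\overline{\mathcal U}$. Hence (10) gives $E(z)\le e_*N+o(N)$, and (8) gives $z,z^\sharp\in\mathcal N$.

As in the proof of Theorem 2, the offsets of $z$ satisfy $|\beta|>d-c_0$, while $|\beta^\sharp|\le d-3c_0$. Along a subsequence, Proposition 3 yields $X(z)-X(z^\sharp)\ge c'N$ for a fixed $c'>0$. Theorem 1 and (10) now imply

$$
E_\zeta(z)-E_\zeta(z^\sharp)\ge-4Ne^{-c_1/\theta}+c'\zeta N-C\zeta^2N,
$$

a contradiction. For $P^0$, repeat the argument with $\zeta N\to\infty$, using $E(z)\ge E(P^0)-C$.

Finally, a training path in $\mathcal T_\zeta$ has too little loss to reach $\partial\mathcal U$, so part 1 of Theorem 1 applies at all later times. ∎

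### 4.3 Reaching the trap from small random initialization

So far the shape of the rings has played no role. We now choose a shape for which ordinary training enters the trap. Fix $H\ge0$ and work in $\mathbb R^3$.

- Ring 1 is the square with vertices $(\pm p_1/2,0,H)$ and $(0,\pm p_1/2,H)$.
- Ring 2 is the hexagon with vertices $(\pm A,0,-H)$ and $(\pm p_1/2,\pm\nu\sqrt{p_2^2-p_0^2},-H)$.

Both are traversed at constant speed, starting at the vertex with least $x_1$. The coordinate function $x_1$ is then exactly $P^0/N$. For $H=0$ the square lies inside the hexagon. For $H>0$ the inputs are linearly separable.

On the square, $x_1^2$ and $x_2^2$ have equal means. On the hexagon, the mean of $x_1^2$ exceeds $0.19$ and that of $x_2^2$ is below $0.15$. Hence $\Sigma:=\|x_1\|^2>\|x_2\|^2$.

Consider a model with finitely many parameters $y=(b,\vartheta)$,

$$
f_y(x)=b\cdot x+g_\vartheta(x).\tag{11}
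$$

Assume that $\vartheta\mapsto g_\vartheta$ is $C^2$ into the continuous functions on the data. Assume also that its value and derivative at $\vartheta=0$ vanish modulo constant functions. This holds for every multilayer perceptron with a smooth activation and at least one hidden layer, with or without biases.

**Theorem 4 (Trapping from Small Initialization).** *Let $H^2<\Sigma$. There is $c_H>0$ such that the following holds for $C\theta\le\zeta\le c_H$, every $\tau>0$, and every model (11). Run gradient flow on all parameters from $\varepsilon y_0$, where $y_0$ has a probability density. With probability tending to one as $\varepsilon\to0$, the rescaled features enter $\mathcal T_\zeta$ in finite time and never leave. If $H=0$, then in addition $\Phi(f_t)<0$ for every $t\ge0$.*

*Moreover, $\delta(t)\ge H^2$ at all times, and $\|K_0\|\to\Sigma$ as $\varepsilon\to0$.*

Taking $H^2$ near $\Sigma$ makes the initial ratio $\delta/\|K\|$ as close to one as we wish.

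*Proof.* We have $\delta=|\nabla_y\alpha(f_y)|^2\ge(\partial_{b_3}\alpha)^2=H^2$. At $y=0$, modulo constants, the kernel is $x\cdot x'$ and has norm $\Sigma$. Since the loss ignores constants, we take $g_\vartheta$ to have mean zero, and $K_t$ is understood in this normalization.

Let $\Lambda(y)=L_\zeta(f_y)$, a $C^2$ function. Expanding (1) gives

$$
L_\zeta(f)=-\tau^{-1}\operatorname{Var}(\bar f)+O(\|f\|_\infty^4),
$$

where $\bar f$ averages $f$ over augmentations. The reflections $\phi\mapsto\pi-\phi$ and $\phi\mapsto-\phi$ preserve the loss and reverse $x_1$ and $x_2$ respectively. So $-\nabla^2\Lambda(0)$ is diagonal and vanishes on the $\vartheta$ block. As $\theta,\zeta\to0$, its entries on the $b$ block tend to $\frac2\tau(\Sigma,\|x_2\|^2,H^2)$. For small $c_H$, the first entry $\lambda$ therefore exceeds the largest other entry $\lambda'\ge0$.

Write $y=(b_1,y')$. The line $y'=0$ is invariant, because $g_\vartheta$ has zero derivative at $0$ and $\Lambda(b_1,b_2,b_3,0)=\Lambda(b_1,-b_2,-b_3,0)$. On this line, (1) is a convex function of $b_1^2$ that initially decreases. It tends to infinity, since the attraction grows quadratically while Lemma 1 and Jensen's inequality bound the repulsion below by $-O(\log|b_1|)$. Thus the flow on the line, started at a small $b_1>0$, converges to the least positive minimizer $\hat b$.

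The point $b_1=\sqrt\tau N$ has rescaled features $P^0\in\mathcal T_\zeta$. By convexity, the segment from this point to $\hat b$ is a training path. So $\hat b$ also lies in the trap. The same holds for $-\hat b$, since $\mathcal T_\zeta=-\mathcal T_\zeta$.

Almost surely the first coordinate of $y_0$ is nonzero. Choose $M$ so that $y_0$ lies in the cone $|y'|<M|b_1|$. The field $-\nabla\Lambda$ is $C^1$ and its $y'$ component vanishes on the line. Hence, for small $b_0>0$, in the region $|y'|\le M|b_1|\le Mb_0$ we have

$$
\Big|\frac{\dot b_1}{b_1}-\lambda\Big|\le\frac{\lambda-\lambda'}3,\qquad \frac d{dt}|y'|\le\Big(\lambda'+\frac{\lambda-\lambda'}3\Big)|y'| .
$$

So $|y'|/|b_1|$ decays exponentially until $|b_1|=b_0$. The time at which this happens tends to infinity as $\varepsilon\to0$, and the position at that time tends to $(\pm b_0,0)$. By continuous dependence over a further fixed time interval, the flow enters the open set $\mathcal T_\zeta$ for all small $\varepsilon$. The loss is bounded below there, so the flow exists for all time, and Theorem 3 applies.

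If $H=0$, both class means of $b\cdot x$ vanish, so $\Phi(b\cdot x)\le-c|b_1|$. In the cone, $\|g_\vartheta\|=O(M^2b_1^2)$, so $\Phi<0$ there when $b_0$ is small. Continuous dependence covers the next time interval, and Theorem 3 covers the rest. ∎

## 5 Conclusion and Future Work

For scalar contrastive learning, connectivity and spectral alignment do not control the time to separation. A gap of order $\theta^2$ is compatible with a delay of $e^{c/\theta}$, and an exponentially small change of density makes the delay infinite. A global separation theorem needs a further hypothesis that excludes nested features.

Our constants are not explicit, so we make no claim about the angle $\pi/4$ used in [1]. Scalar output is essential to the example, since appending a small multiple of $v$ as a second coordinate lowers the loss. Theorem 4 relies on the chosen polygons and on the skip connection.

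Three questions remain open. We do not know whether the plateau for exactly uniform rings contains a true local minimizer. We do not know whether plain networks on round rings enter it from small initialization. We also do not know whether the fluctuations of a finite random sample can play the role of $\zeta$.

## A Appendix

### A.1 Elementary estimates

The first lemma bounds what Leinster and Roff [14] call the maximum diversity of an interval, here for Gaussian similarity.

**Lemma 1.** *For every nonzero finite measure $\rho$ and bounded interval $J$, we have $\int_Jd\rho/U\le|J|+C$.*

*Proof.* Write $k=k_0*k_0$ with $k_0$ Gaussian, and put $u=k_0*\rho$. Let $\psi$ equal $1$ on $J$, a large constant on the two adjacent unit intervals, and $0$ elsewhere. Since $\int_x^\infty k_0\le C\int_x^{x+1}k_0$ for $x\ge0$, we have $k_0*\psi\ge1$ on $J$. Cauchy–Schwarz gives $1\le U\cdot\big(k_0*(\psi^2/u)\big)$ on $J$. Hence

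$$
\int_J\frac{d\rho}U\le\int k_0*(\psi^2/u)\,d\rho=\int\psi^2\le|J|+C.\qquad∎
$$

Let $x_0\in\mathbb R$, $R\ge1$ and $q(x)=(1+|x-x_0|/R)^{-2}$. Summing the lemma over unit intervals gives

$$
G=k*(\rho/U)\le C,\qquad \int q\,\frac{d\rho}U\le CR.\tag{A1}
$$

Since $\log_-U\le\log(1/q)+\log_+(q/U)$ and $(\log_+y)^2\le y$, it follows that

$$
\int(\log_-U)^2\,d\rho\le CR+CR^{-2}\int(x-x_0)^2\,d\rho .\tag{A2}
$$

Fix $N$, and suppose a sequence of embeddings is bounded in $L^2$ and converges in $L^1$. Then $U$ converges uniformly, and (A2) makes $\log U(z_i)$ uniformly integrable. So $F$ converges. The same argument applies to the tilted measure, and shows that $L_\zeta$ is continuous on $\mathcal H$.

**Lemma 2.** *Let $u=Q-\Pi$ on an interval $I$, where $Q$ is nondecreasing and $\Pi$ is $p_2$-Lipschitz. Let $u_J$ denote the mean on $J$. For unit intervals $J,J'\subset I$, and for points $s,s'\in I$ at distance at least $1$ from its ends,*

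$$
\int_J(u-u_{J'})^2\le C(1+\operatorname{dist}(J,J'))\,D_I(u),
$$

$$
|u(s)-u(s')|\le CD_I(u)^{1/3}+C\sqrt{(1+|s-s'|)D_I(u)}.
$$

*Proof.* As $w\ge1/4$ on $[-1,1]$, we have $\int_J(u-u_J)^2\le4D_J(u)$. Join $J$ to $J'$ by a chain of unit intervals of bounded multiplicity, with consecutive overlaps at least $1/2$. Cauchy–Schwarz along the chain gives the first bound.

For the second, suppose $u(s)$ exceeds its mean on $[s,s+1]$ by $h>0$. Since $u(s+r)\ge u(s)-p_2r$, the variance on that interval is at least $c\min(h^2,h^3)$. Thus $h\le C(D_I^{1/3}+D_I^{1/2})$. Bound $u(s')$ from below in the same way using $[s'-1,s']$. Compare the two means by the first bound, and then exchange $s$ and $s'$. ∎

### A.2 Proof of Proposition 1

Choose $0.3N\le s_-\le s_+\le0.7N$ such that $Q_2\le a_-$ on $(0,s_-)$, $Q_2\in[a_-,a_+]$ on $(s_-,s_+)$, and $Q_2\ge a_+$ on $(s_+,N)$. Put

$$
m=s_+-s_-,\qquad l_1=a_+-a_-,\qquad l_0=Q_2((N-2)-)-Q_2(2+)-l_1 .
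$$

Let $\Pi_1$ have slope $p_1$. Let $\Pi_2$ be continuous, with slope $p_2$ on $(s_-,s_+)$ and $p_0$ elsewhere. Set

$$
u_i=Q_i-\Pi_i,\qquad \mathcal D=D_{[0,N]}(u_1)+D_{[0,N]}(u_2),\qquad \mathcal E=1+\sqrt{\mathcal D}.
$$

**Attraction.** Expanding the square gives

$$
D_{[0,N]}(Q_i)=D_{[0,N]}(u_i)-D_{[0,N]}(\Pi_i)+2\int\omega_i\,dQ_i,
$$

where

$$
\omega_i(x)=\iint_{0<s'<x<s<N}w(s-s')(\Pi_i(s)-\Pi_i(s'))\,ds\,ds'\ge0 .
$$

At distance at least $2$ from the ends and corners, $\omega_i=\Pi_i'/3$. By Lemma 2, $Q_2$ increases by at most $C\mathcal E$ within distance $2$ of $s_\pm$. Also $D_{[0,N]}(\Pi_i)=\frac13\int_0^N(\Pi_i')^2+O(1)$ and $D(z_i^*)\ge2D_{[0,N]}(Q_i)$. Therefore

$$
\sum_iD(z_i^*)\ge2\mathcal D+\tfrac43\big[(p_1+p_2)l_1+p_0l_0\big]-\tfrac23\big[p_1^2N+p_2^2m+p_0^2(N-m)\big]-C\mathcal E.\tag{A3}
$$

**Repulsion.** Define even positive functions $\varrho_i$ on $\mathbb T$ as follows. On $(2,N-2)$, let $\varrho_1=\sigma_1$, and let $\varrho_2$ equal $\sigma_1$ on $(s_-,s_+)$ and $\sigma_0$ elsewhere. On $(0,2)$, let $\varrho_i=(1+|Q_i-Q_i(2+)|)^{-2}$, and use the analogous formula on $(N-2,N)$.

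By Lemma 2, these end zones contribute at most $C\mathcal E$ to $\int|\log\varrho_i|$. By Lemma 1 and (A1),

$$
\sum_i\int_{\mathbb T}\frac{\varrho_i}{U(z_i^*)}\le\sigma_1l_1+\sigma_0l_0+C .
$$

Let $\Psi(y)=\log y-1+1/y\ge0$ and $S=\sum_i\int_{\mathbb T}\Psi(U(z_i^*)/\varrho_i)$. The identity $\log U=\log\varrho_i+1-\varrho_i/U+\Psi(U/\varrho_i)$ gives

$$
F\ge S+4N+2\big[(N+m)\log\sigma_1+(N-m)\log\sigma_0\big]-\sigma_1l_1-\sigma_0l_0-C\mathcal E.\tag{A4}
$$

**Conclusion.** Add (A3) and (A4). By (4), the coefficients of $l_0$, $l_1$ and $m$ all vanish. The remaining multiple of $N$ is $e_*N$, as one sees by setting $m=\mu N$. Since $C\mathcal E\le\mathcal D+C'$,

$$
E(z)\ge E(z^*)\ge e_*N+\mathcal D+S-C.\tag{A5}
$$

If $E(z)\le e_*N+R$, then $\mathcal D\le CR$. By Lemma 2, each $u_i$ has oscillation $O(\sqrt{RN})$ on $[1,N-1]$. Thus $l_1$ equals both $p_1N$ and $p_2m$ up to this error, so $m=\mu N+O(\sqrt{RN})$. Consequently there is $|\beta|\le d$ for which $s_\pm$ lie within $C\sqrt{RN}$ of the corners of $P_2^\beta$. For a common constant $\ell$, we get $|Q_i-P_i^\beta-\ell|\le C\sqrt{RN}$ on $[1,N-1]$. The first bound of Lemma 2 controls the two end intervals in $L^2$. ∎

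### A.3 Proof of Proposition 2

**Step 1: existence.** Take a rearranged minimizing sequence. After subtracting constants, it is bounded in $L^2$ by (5) and Proposition 1. By Helly's theorem, a subsequence converges almost everywhere and in $L^1$. The limit lies in $\mathcal N$. Fatou's lemma for $D$ and the continuity of $F$ show that it is a minimizer, which we denote by $z$. By (A5), it has $\mathcal D\le C$.

**Step 2: boundedness.** Fix $i$, and translate all features so that $Q_i(2+)=0$. Lemma 2 gives $\int_{|s|\le4}z_i^2\le C$. Hence $Y=\{z_i<-\sqrt N\}\subset[-2,2]$ has measure at most $C/N$.

Reset $z_i$ to zero on $Y$. The result remains in $\mathcal N$. The attraction decreases by at least

$$
\int_Y\int_{Y^c}w(s-s')\big(z_i(s)^2-2z_i(s)z_i(s')\big)\,ds'\,ds\ge\int_Y\big((1-C/N)z_i^2-C|z_i|\big).
$$

Let $\rho_0$ be $\rho$ with the contribution of $Y$ removed. Since $\rho([-C,C])\ge1$, we have $\log U(x)\ge-x^2/2-C|x|-C$. Thus the old repulsion is at least

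$$
F(\rho_0)-\int_Y(z_i^2/2+C|z_i|+C).
$$

By (A1) applied to $\rho_0$, the new repulsion is at most $F(\rho_0)+|Y|(C+\log4N)$. The total energy decreases by at least $\int_Y(z_i^2/3-C|z_i|-C\log N)$. This is positive unless $|Y|=0$.

The upper ends are treated in the same way. With the uniform estimate in Section A.2, we obtain $\|z-P^\beta\|_\infty\le C\sqrt N$ after subtracting a constant.

**Step 3: a nearly straight window.** We construct $W_-$; the construction of $W_+$ is symmetric. Fix a small constant $\kappa>0$. Below, constants $C$ do not depend on $\kappa$, while constants $c$ may.

Put $u(s)=Q_2(s)-p_0s$ and split $[0.1N,0.2N]$ into a large fixed number of intervals. Since $\mathcal D\le C$, one of them has $D_I(u)$ as small as we wish. By Lemma 2, there is $W=[s_0-2n,s_0+2n]\subset[0.1N,0.2N]$, with $n=cN$, on which

$$
|u(s)-u(s')|\le\kappa(1+|s-s'|).
$$

Extend $u|_W$ to $\mathbb R$ by its endpoint values. The bound persists, and $u$ has total variation at most $CN$.

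Write $\Delta_ru(s)=u(s+r)-u(s)$. Let $q_s(r)$ be the probability density proportional to $k(p_0r+\Delta_ru(s))$. Its normalizing factor is bounded below, and $q_s(r)\le Ce^{-r^2/2}$. For bounded $h$ that is constant on each side of $W$, define

$$
\mathcal G(h)=\iint_{\mathbb R^2}(w(r)-q_s(r))\,(p_0r+\Delta_ru(s))\,\Delta_rh(s)\,dr\,ds .
$$

Then $|\mathcal G(h)|\le CN\operatorname{osc}h$.

**Step 4: the optimality condition.** For bounded $z$ and $h$, write $\Delta$ for the difference between the values at two views $x,x'$. Differentiating (3) gives

$$
\begin{gathered}
E'(z)h=\sum_i\iint w\,\Delta z_i\,\Delta h_i-\iint\frac{k(\Delta z)}{U(z(x))}\,\Delta z\,\Delta h\,dx\,dx',\\
|E'(z)h|\le CN\operatorname{osc}z\,\operatorname{osc}h,
\end{gathered}\tag{A6}
$$

where the last integral runs over both rings.

Let $h$ be constant to the left of $s_0-n$ and zero to the right of $s_0+n$. Add a small multiple of $h(|s|)$ to $z_2$. This moves only features that lie below $a_--cN$, so it preserves $\mathcal N$. The derivative (A6) in this direction therefore vanishes.

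A pair with $\Delta h\ne0$ has $|\Delta z|\ge cN$, unless both views lie on ring 2 and satisfy $\big||s|-s_0\big|\le3n/2$. Since $\int d\rho/U\le CN$, the distant pairs contribute $O(e^{-cN^2})\operatorname{osc}h$. At each of the remaining views, taking $s>0$,

$$
U(z_2(s))=2\int k(p_0r+\Delta_ru(s))\,dr+O(e^{-cN^2}).
$$

Distant pairs are equally negligible in $\mathcal G$. Counting both halves of the ring, the derivative equals $2\mathcal G(h)+O(e^{-cN^2})\operatorname{osc}h$. Hence

$$
|\mathcal G(h)|\le e^{-cN^2}\operatorname{osc}h\qquad\text{if }dh\text{ is supported in }[s_0-n,s_0+n].
$$

Now put $\psi(s)=e^{-\kappa|s-s_0|}$. Define functions of bounded variation by $dg=\psi\,du$ and $dh=\psi^2du$. The part of $dh$ outside $[s_0-n,s_0+n]$ has total variation at most $CNe^{-2\kappa n}$. Applying our two bounds on $\mathcal G$ to the two parts gives

$$
|\mathcal G(h)|\le e^{-\kappa n}.\tag{A7}
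$$

**Step 5: coercivity.** Let $\gamma(r)=p_0k(p_0r)$ and $[h]_s^2=\int e^{-r^2/4}|\Delta_rh(s)|^2dr$. Replace $u$ by $\epsilon u$ in the inner integral of $\mathcal G$, and apply Taylor's formula on $0\le\epsilon\le1$. The inner integral equals

$$
\int(w-\gamma)\,p_0r\,\Delta_rh\,dr+B_s(u,h)+O(\kappa[u]_s[h]_s),\tag{A8}
$$

where

$$
B_s(u,h)=\int(w-\gamma)\,\Delta_ru\,\Delta_rh\,dr+p_0^2\operatorname{Cov}_\gamma(r\Delta_ru,\,r\Delta_rh).
$$

To check the remainder, note that the second derivative in $\epsilon$ is a sum of products of expectations, under a density bounded by $Ce^{-r^2/2}$. Each product contains two factors $\Delta_ru$, one factor $\Delta_rh$, and factors of polynomial growth. Bound one $\Delta_ru$ by $\kappa(1+|r|)$ and apply Cauchy–Schwarz. Similarly $|B_s(u,h)|\le C[u]_s[h]_s$.

The first term of (A8) integrates to zero in $s$. Indeed, $\int\Delta_rh\,ds=r\,(h(\infty)-h(-\infty))$, and both $w$ and $\gamma$ have variance $2/3$.

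Put $\hat g=\widehat{dg}/i\xi$. We have $\hat w=(\sin\xi/\xi)^2$, $\hat\gamma=e^{-\xi^2/3}$ and $D_{\mathbb R}(g)=\frac1{2\pi}\int(1-\hat w)|\hat g|^2$. Plancherel's theorem gives

$$
\int B_s(g,g)\,ds=2D_{\mathbb R}(g)+\frac1{2\pi}\int\frac{\xi^2}{p_0^2}(2\hat\gamma-\hat\gamma^2)|\hat g|^2d\xi\ \ge\ 2D_{\mathbb R}(g).
$$

Since $1-\hat w\ge\min(1,\xi^2)/C$, it also gives $\int|\Delta_rg|^2ds\le C(1+r^2)D_{\mathbb R}(g)$.

Next let $j(r)=(\psi(s+r)/\psi(s))^{\mp1}$. Integration by parts expresses $\psi(s)\Delta_ru(s)$ and $\psi(s)^{-1}\Delta_rh(s)$, respectively, as

$$
j(r)\Delta_rg(s)-\int_0^rj'(r')\Delta_{r'}g(s)\,dr' .
$$

Here $j(0)=1$ and $|j'(r)|\le\kappa e^{\kappa|r|}$. So each of these two functions differs from $\Delta_rg$, in $L^2(ds)$, by at most $C\kappa(1+r^2)e^{\kappa|r|}\sqrt{D_{\mathbb R}(g)}$.

Both $B_s(u,h)$ and $[u]_s[h]_s$ are unchanged when $u$ is multiplied by the number $\psi(s)$ and $h$ is divided by it. Integrating (A8) therefore gives

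$$
\mathcal G(h)\ge(2-C\kappa)D_{\mathbb R}(g).
$$

Fix $\kappa$ with $C\kappa\le1$. Then (A7) gives $D_{\mathbb R}(g)\le e^{-\kappa n}$. On $I=[s_0-n/4,s_0+n/4]$ we have $\psi^2\ge e^{-\kappa n/2}$, so $D_I(u)\le Ce^{-\kappa n/2}$. Lemma 2 completes the proof, with $W_-$ the middle half of $I$. ∎

### A.4 Proof of Proposition 3

It suffices to argue along subsequences. Let $\bar P(x)=P_2^\beta(Nx)/N$ on $\mathbb R/2\mathbb Z$, which does not depend on $N$. Subtract constants so that $\|z^*-P^\beta\|=o(N)$.

By (A5), the quantities $\mathcal D$, $S$ and $D(z_2)-D(z_2^*)$ are all $o(N)$. The even extension of $u_2$ has $D\le4\mathcal D$, and $\sqrt D$ is a seminorm. Hence

$$
\frac1N\int_{\mathbb T}V=\frac{D(z_2)}N\longrightarrow\frac13\int(\bar P')^2.\tag{A9}
$$

**The shape of ring 2.** Let $y$ be the convolution of $z_2$ with $\frac34(1-r^2)_+$. Then $y'(s)=\frac32\int_{-1}^1r\,z_2(s+r)\,dr$, so $(y')^2\le3V$ by Cauchy–Schwarz. Also $\int(y-z_2)^2\le CD(z_2)$.

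Along a subsequence, $y(N\cdot)/N$ therefore converges weakly in $H^1$ to a function $Z$, and $z_2(N\cdot)/N\to Z$ in $L^2$. The limit has the same distribution as $\bar P$, and $\int(Z')^2\le\int(\bar P')^2$.

Let $p(a)\in\{p_0,p_2\}$ be the absolute slope of $\bar P$ at level $a$, and let $\Theta$ be a primitive of $p$. A function on a circle has total variation at least twice its oscillation, so

$$
\int p(Z)|Z'|\ge2\operatorname{osc}\Theta(Z)=\int(\bar P')^2=\int p(Z)^2 .
$$

It follows that $\int(|Z'|-p(Z))^2\le0$, and equality holds throughout. Thus $Z$ is monotone on the two arcs between its extrema and satisfies $|Z'|=p(Z)$. So $Z=\bar P(\cdot-\omega)$ for some $\omega$.

By (A9), $y'(N\cdot)$ now converges strongly in $L^2$. The nonnegative function $V-(y')^2/3$ has integral $o(N)$. Hence $V(N\cdot)\to(Z')^2/3$ in $L^1$.

**The repulsion terms.** Let $\sigma(x)=\sigma_1$ for $|x|\le p_1N/2$, and $\sigma(x)=\sigma_0$ otherwise. By Section A.2, $\int|\log\varrho_i-\log\sigma(z_i^*)|=o(N)$. For each $\epsilon>0$ we have $|\log a|\le\epsilon+C_\epsilon\Psi(a)$. Since $S=o(N)$, we obtain

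$$
\int|\log U-\log\sigma|\,d\rho=o(N).\tag{A10}
$$

Consider the measure $M(dx,dx')=k(x-x')\rho(dx)\rho(dx')/U(x)$. Its marginals are $\rho$ and $G\rho\le C\rho$. Its transpose has density $U(x)/U(x')$ with respect to $M$. Comparing the two in total variation and using (A10),

$$
\int|G-1|\,d\rho\le2\int|\log U(x)-\log U(x')|\,dM\le o(N)+C\,M\{\sigma(x)\ne\sigma(x')\}.
$$

The points $x$ within $\sqrt N$ of $\pm p_1N/2$, or with $|x|>CN$, have $\rho$-mass $o(N)$. By Lemma 1, all other $x$ contribute at most $CN^2k(\sqrt N)$ to the last term. So $\int|G-1|\,d\rho=o(N)$.

**The limit.** After rescaling, the bracket in (10) converges in $L^1$ to a function with two values. By (4), its value on the crossing arcs $\omega\pm[\nu+\beta,1-\nu+\beta]$ exceeds its value elsewhere by $1/\mu-1$. Integrating against $\cos2\pi x$ gives

$$
X(z)/N\longrightarrow-B\cos(2\pi\omega)\cos(2\pi\beta)\ge-B\cos2\pi\beta .
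$$

If $\|z-P^\beta\|=o(N)$, then $\omega=0$ and equality holds. ∎
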